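\documentclass[11pt]{article}
\usepackage{mdframed}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\poly}{\mathrm{poly}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Relational Algorithm For Exact Support Vector Machine Training On A Nearby Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Support Vector Machine (SVM) training on an acyclic join of relational tables. Abo-Khamis, Im, Moseley, Pruhs and Samadian showed that the gradient is $\#P$-hard to approximate. They obtained approximate solutions for stable instances by following the gradients of a sequence of perturbed instances. We ask whether one can instead solve a single perturbed instance \emph{exactly}. We show that this is possible for every acyclic join. Our deterministic algorithm returns the exact optimum of an instance in which each point has been multiplied by a scalar in $[1-\epsilon,1]$. The same hypothesis is the exact optimum when these scalars are used as weights on the original points. The running time is nearly linear in the number of rows per table, and polynomial in $1/\epsilon$, the number of tables, the dimension and the bit length. We also show that the problem becomes $\#P$-hard if the tables must be perturbed instead of the join, or if $\epsilon$ is exponentially small. For three classes the weighted version is NP-hard, even though the objective value has an approximation scheme.
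\end{abstract}

\section{Introduction}

Training data is often stored in relational tables $T_1,\ldots,T_m$, while the learning problem is defined on their join, the design matrix $J=T_1\Join\dots\Join T_m$. If each table has $n$ rows, then $J$ may have $n^m$ rows. Following \cite{svm}, we call an algorithm \emph{relational} if, on acyclic joins, it runs in time polynomial in the size of the tables.

Abo-Khamis, Im, Moseley, Pruhs and Samadian~\cite{svm} looked for a relational algorithm for SVM training. They proved that a partial derivative of the objective is $\#P$-hard to approximate. The cause is the \emph{subtraction problem}: the derivative is a difference of two sums, each of which can only be approximated. Their remedy is a pseudo-gradient, which is the true gradient of a slightly perturbed design matrix. But the perturbation changes at every step. So what they prove about the output $\widehat\beta$ of $T$ steps is that for each hypothesis $\beta$ there are \emph{two} perturbations $X_a$ and $X_b$ with
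\begin{equation}\label{eq:old}
F(\widehat\beta,X_a)\le(1+\epsilon)F(\beta,X_b)+\frac{32d^{3/2}}{\lambda\sqrt T}.
\end{equation}
Here $F$ is the objective, $d$ is the dimension and $\lambda$ is the regularization parameter. They then assume that the instance is stable, in a sense tailored to (\ref{eq:old}), to obtain an approximation guarantee.

Numerical analysis uses perturbations in a more demanding way. An algorithm is \emph{backward stable} if its output is the exact answer for some nearby input~\cite{higham}. A user whose data is already uncertain can treat such an output as correct. This suggests the following question.

\begin{mdframed}
\noindent\textbf{The Nearby Instance Question:}
\renewcommand{\labelenumi}{\Alph{enumi}.}
\begin{enumerate}
\item Is there a relational algorithm whose output is exactly the optimal hypothesis for some small perturbation of the design matrix?
\item If so, can the perturbation be exponentially small?
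\item And can it be a perturbation of the tables themselves?
\end{enumerate}
\end{mdframed}

\noindent\textbf{Our Research Question:} We answer all three parts for the soft-margin linear SVM. Part A asks for (\ref{eq:old}) with one fixed $X_a=X_b$, without the factor $1+\epsilon$, and without the additive term. The answer to A is yes. The answers to B and C are no, unless $\#P$ can be computed in polynomial time.

\subsection{Background}

\noindent\textbf{Acyclic joins:} A join is acyclic if its tables can be arranged in a tree, the join tree, in which the tables containing any given column form a subtree. One column holds the label, $d$ columns are features, and any others serve only as keys. Row $i$ of $J$, for $1\le i\le N$, gives a point $x_i\in[-1,1]^d$ and a label $y_i\in\{-1,1\}$. We write $X$ for the list of points. The number $N$ can be computed exactly by one pass over the join tree~\cite{faq}, and we assume $N\ge1$.

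\medskip\noindent\textbf{SVM training:} Write $a_+=\max(a,0)$, and write $\norm{\cdot}$ for the 2-norm. The slack of row $i$ under a hypothesis $\beta\in\mathbb R^d$ is $a_i(\beta)=1-y_i\beta\cdot x_i$, and its loss is $\ell_i(\beta)=a_i(\beta)_+$. The objective is
\[
F(\beta,X)=L(\beta)+\lambda\norm{\beta}^2,\qquad\text{where } L(\beta)=\frac1N\sum_i\ell_i(\beta).
\]
We assume $\lambda>0$, so there is a unique minimizer $\beta^*$. For weights $w_1,\ldots,w_N$ we put
\[
F_w(\beta)=\frac1N\sum_i w_i\ell_i(\beta)+\lambda\norm{\beta}^2 .
\]

\noindent\textbf{Perturbations:} As in \cite{svm}, an \emph{$\epsilon$-perturbation} of $X$ multiplies each coordinate of each point by a factor in $[1-\epsilon,1+\epsilon]$. When no feature is used as a key, we also define an \emph{$\epsilon$-table perturbation}. It multiplies each feature entry of each table by such a factor before the join is taken.

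\medskip\noindent\textbf{Bit lengths:} Let $b$ be such that each table row occupies at most $b$ bits, each feature value is a multiple of $2^{-b}$, and $\lambda$ is a ratio of $b$-bit integers. Put $\sigma=m+d+b+\log n+\log(1/\epsilon)$. A rational number is \emph{short} if it has $\poly(\sigma)$ bits.

\subsection{Our Results}

Our main result answers part A, with no assumption on the instance.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\epsilon\in(0,1)$ and an SVM instance formed by an acyclic join, computes a rational hypothesis $\widehat\beta$ in time $n\,\epsilon^{-4}\,\poly(\sigma)$. For this hypothesis there exist $w_1,\ldots,w_N\in[1-\epsilon,1]$ such that:
\begin{enumerate}
\item $\widehat\beta$ is the exact minimizer of $F_w$, and
\item $\widehat\beta$ is the exact minimizer of $F(\cdot,X')$, where $X'$ is the $\epsilon$-perturbation with $x_i'=w_ix_i$.
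\end{enumerate}
\end{theorem}

The time is polynomial in $\log(1/\lambda)$, whereas the time in \cite{svm} is polynomial in $1/\lambda$. The difference matters on joins, where the common choice $\lambda=\Theta(1/N)$ can be exponentially small.

Theorem \ref{thm:main} also lets us use the simplest notion of stability. Call a property of hypotheses \emph{$\epsilon$-stable} if the optimum of every $\epsilon$-perturbation of $X$ has it. The property might be that a given test point is classified as positive, or that a given coefficient is zero.

\begin{corollary}\label{cor:stable}
The hypothesis $\widehat\beta$ has every $\epsilon$-stable property. Moreover, for every hypothesis $u$,
\[
F(\widehat\beta,X)-F(u,X)\le\frac{\epsilon}{N}\sum_i\bigl(\ell_i(\widehat\beta)-\ell_i(u)\bigr)_+ .
\]
In particular $F(\widehat\beta,X)\le F(\beta^*,X)/(1-\epsilon)$ on every instance.
\end{corollary}

The last sentence removes the stability assumption from the main theorem of \cite{svm}. But a bound on the objective value is much weaker than Theorem \ref{thm:main}. Suppose one key produces $2^m$ copies of the point $(1,0)$, half with each label, and another key produces a single positive point $(0,1)$. Every perturbation has an optimum with $\beta_2>0$. Yet negating $\beta_2^*$ changes the objective by a factor of only $1+O(2^{-m})$. So an approximation scheme may misclassify the second point, while our algorithm may not.

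Our second result answers parts B and C. It also shows that an approximation scheme for the objective does not in general yield an exact optimum of a reweighted instance.

\begin{theorem}\label{thm:hard}
The following hold for acyclic joins, even though the algorithm may choose the perturbation or the weights.
\begin{enumerate}
\item It is $\#P$-hard to compute the optimum of an $\epsilon$-perturbation when $\epsilon$ is given in binary.
\item It is $\#P$-hard to compute the optimum of a $\frac12$-table perturbation.
\item For the Crammer--Singer SVM with three classes, it is NP-hard to compute the optimum for some weights in $[\frac12,1]$. However, its objective can be minimized to within a factor $1+\epsilon$ in time $n\,\epsilon^{-4}\,\poly(\sigma)$.
\end{enumerate}
\end{theorem}

Section \ref{sec:hard} proves the hardness claims. Section \ref{sec:design} gives the algorithm and Section \ref{sec:analysis} its analysis. Appendix \ref{app:other} extends the method to other convex losses, including the logistic loss, and gives the three-class approximation scheme. We have not optimized the factor $\poly(\sigma)$, and its degree is large. The algorithm outputs only $\widehat\beta$; the $N$ weights are shown to exist but are not listed.

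\begin{mdframed}
\noindent\textbf{Main Takeaway Point:} In SVM training, all of the error caused by the subtraction problem can be moved into one small reweighting of the rows of the join. It cannot be moved into the feature values stored in the tables.
\end{mdframed}

\subsection{Related Results}

Aggregate queries with additive inequalities were introduced in \cite{faqai}. With one inequality, counting has a relational approximation scheme, and with two it is NP-hard to approximate~\cite{faqai1}. That scheme runs the Inside-Out algorithm~\cite{faq} on one-dimensional sketches, like those used to count knapsack solutions~\cite{gkm}. We use the same framework with a two-dimensional sketch. Tziavelis et al.~\cite{quantiles} deterministically compute approximate quantiles over acyclic joins. An approximate median is an exact median of a reweighted list, so their result can be viewed as a one-dimensional precursor of Theorem \ref{thm:main}.

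One can sample uniformly from an acyclic join~\cite{zhao}. Stochastic gradient descent~\cite{pegasos} therefore approximates the SVM objective, without stability, in randomized time polynomial in $1/\lambda$. Coresets applicable to joins appear in \cite{curtin,chen}. These results bound only the objective value, and a uniform sample would miss the second point in our example. Draghici, He and Olteanu~\cite{dho} study the numerical stability of linear algebra over joins, and also distinguish perturbing the database from perturbing the join matrix. Our concern is computational hardness, which remains in exact arithmetic.

In combinatorial optimization, algorithms that solve a reweighted instance exactly are called \emph{certified}. They were introduced by Makarychev and Makarychev~\cite{mm}, and they solve instances that are stable in the sense of Bilu and Linial~\cite{bl}; see also \cite{abcd}. We know of no earlier guarantee of this kind for SVM training on joins.

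Our outer loop is an algorithmic form of Ekeland's variational principle~\cite{ekeland}, with scaling similar to that used for approximate local search in \cite{ops}. Averaging within buckets is familiar from one-dimensional median coresets~\cite{hk}. Convex minimization from inexact values is studied in \cite{ny,blnr,mv}, and Appendix \ref{app:noisy} proves the deterministic version that we need. The final rounding step is the technique of Gr\"otschel, Lov\'asz and Schrijver~\cite{gls}.

\section{Hardness of Stronger Guarantees}\label{sec:hard}

Given positive integers $p_1,\ldots,p_r$ and $t$, write $p(S)=\sum_{j\in S}p_j$. Let $C$ be the number of sets $S\subseteq[r]$ with $p(S)\le t$. Deciding whether $C\ge k$, for a given $k\ge1$, is $\#P$-hard under Turing reductions. The reduction in \cite{svm} encodes $C-k$ in a derivative at a prescribed hypothesis. We must in addition force the optimum to lie at such a hypothesis. The next lemma gives the first two parts of Theorem \ref{thm:hard}.

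\begin{lemma}\label{lem:sign}
In polynomial time one can construct an acyclic SVM instance, a coordinate $\theta$ of the hypothesis, and a rational $\epsilon_0>0$ with the following property. For every $\epsilon_0$-perturbation and every $\frac12$-table perturbation, the optimal $\theta$ is positive if $C\ge k$ and negative otherwise.
\end{lemma}

\begin{proof}
We first build a linear system $Au=\mathbf 1$. It begins with $u_1=1$ and $u_2=1$. Each later equation has the form $u_j+u_1+\sum_{l\in I}u_l=1$ with $I\subseteq\{2,\ldots,j-1\}$, and so sets $u_j=-\sum_{l\in I}u_l$. From a variable with value $z$ we can thus create two variables with value $-z$, and then one with value $2z$. Using binary expansions, we create distinct variables with values $2p_1,\ldots,2p_r$ and $-2t$. Let $q$ be the number of variables, which is polynomial, and let $u^\circ$ be the solution. As $A$ is a 0/1 matrix of determinant one, Cramer's rule gives $\norm{u-u^\circ}_1\le q!\norm{Au-\mathbf 1}_1$.

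The hypothesis is $(u,\theta)$, and all features take values in $\{0,1\}$. Put $W=2^{r+1}q!$. The design matrix consists of:
\begin{itemize}
\item For each row $A_j$ of $A$, the point $(A_j,0)$, taken $2W$ times with label $1$ and $W$ times with label $-1$.
\item For each $S\subseteq[r]$, two positive copies of the point with ones at the variables for $2p_j$ ($j\in S$), at the variable for $-2t$, and at $\theta$.
\item $2k-1$ negative copies of the point whose only one is at $\theta$.
\end{itemize}

To express this as a join, expand the multiplicities in binary. This splits the rows into polynomially many groups, each a product set with one label, repeated $2^e$ times for some $e$. One table lists the label of each group. For each feature $j$, a table $(\text{Group},\text{Code}_j)$ lists the values allowed in each group, and a table $(\text{Code}_j,\text{Feature}_j)$ has the two rows $(0,0)$ and $(1,1)$. Tables $(\text{Group},\text{Bit}_l)$, with two rows for a group if $l\le e$ and one otherwise, supply the repetitions. This join is acyclic, and each feature has just one nonzero table entry.

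Let $H(u,\theta)$ be the sum of the losses of all rows. For every real $z$,
\[
2W(1-z)_++W(1+z)_+\ge 2W+W|z-1|,
\]
with equality at $z=1$. Hence $H(u,\theta)-H(u^\circ,\theta)\ge W\norm{Au-\mathbf 1}_1-2^{r+1}\norm{u-u^\circ}_1\ge0$. Also
\[
H(u^\circ,\theta)=2Wq+2\sum_S\bigl(1+2t-2p(S)-\theta\bigr)_++(2k-1)(1+\theta)_+ ,
\]
which is linear on $[-1,1]$ with the odd slope $2k-1-2C$. Let $s=1$ if $C\ge k$, and $s=-1$ otherwise. By convexity,
\begin{equation}\label{eq:gap}
H(u,\theta)\ge H(u^\circ,s)+1\qquad\text{whenever } s\theta\le0 .
\end{equation}
Set $\lambda=1/\bigl(8N(\norm{u^\circ}^2+1)\bigr)$ and $\epsilon_0=\lambda/(4Nd)$.

A $\frac12$-table perturbation multiplies the whole of column $j$ by one factor $c_j\in[\frac12,\frac32]$. Dividing the coordinates of $(u^\circ,s)$ by these factors gives a hypothesis for which $N$ times the objective is at most $H(u^\circ,s)+\frac12$. By (\ref{eq:gap}), the optimum has $s\theta>0$.

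Now let $\beta'$ be the optimum of an $\epsilon_0$-perturbation. Comparison with the origin gives $\lambda\norm{\beta'}^2\le1$, and $(u^\circ,s)$ obeys the same bound. At either hypothesis the perturbation changes the total loss by at most $N\epsilon_0\sqrt{d/\lambda}\le\frac14$. So $H(\beta')\le H(u^\circ,s)+\frac14+\frac14+\frac18$, and (\ref{eq:gap}) again gives $s\theta>0$.
\end{proof}

In the three-class SVM of Crammer and Singer~\cite{cs}, a hypothesis is a triple $(\beta^1,\beta^2,\beta^3)$. The loss of row $i$ is $\max_c\bigl(\mathbf 1[c\ne y_i]+(\beta^c-\beta^{y_i})\cdot x_i\bigr)$, and the regularizer is $\lambda\sum_c\norm{\beta^c}^2$.

\begin{lemma}\label{lem:three}
On acyclic joins it is NP-hard to compute a three-class hypothesis that is optimal for some weights in $[\frac12,1]$.
\end{lemma}

\begin{proof}
We reduce from deciding whether $p(S)=t$ for some $S$. Let $P\ge2(t+\sum_jp_j)$ be a power of two. For each $S$ there is a \emph{data row} with label 3 and the following features:
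\begin{itemize}
\item features of type 1, with values $p_j\mathbf 1[j\in S]/P$ for $j\in[r]$, then $(\frac12-t)/P$, and $-1$;
\item features of type 2, with values $2p_j\mathbf 1[j\in S]/P$ for $j\in[r]$, then $-2t/P$, and $-1$;
\item one last feature with value $\xi$.
\end{itemize}
Let $W=2^{r+1}+8$. For each feature of type $c$, add its unit vector $6W$ times with label $c$, and $W$ times with each other label. Let $\lambda=N^{-2}$, and let $\xi$ be the largest power of two that is at most $1/(8PN)$. These rows form an acyclic join, using groups as in Lemma \ref{lem:sign} and one table for the two features of each item. Fix any weights in $[\frac12,1]$ and consider the optimum. Comparison with the origin shows that its coordinates have absolute value at most $N$.

Let $(s_1,s_2,s_3)$ be its coefficients on a feature of type 1. Put $D_c=1+s_c-s_1$ for $c=2,3$, and $M=\max(0,D_2,D_3)$. The unit vector has loss $M$ with label 1, and loss at least $2-D_c$ with label $c\in\{2,3\}$, with equality if $D_2=D_3=0$. The total weights of its labels satisfy $W_1\ge3W$ and $W_2,W_3\in[W/2,W]$. So resetting $s_2$ and $s_3$ to $s_1-1$ lowers the total weighted loss of these rows by at least
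\[
(W_1-W_2-W_3)M+W_2(M-D_2)+W_3(M-D_3)\ge\tfrac W2\bigl(|D_2|+|D_3|\bigr).
\]
It raises the total loss of the data rows by at most $2^r(|D_2|+|D_3|)$, and $N$ times the regularizer by at most $3(|D_2|+|D_3|)$. As $W/2>2^r+3$, optimality forces $D_2=D_3=0$. The symmetric statement holds for type 2.

Ignoring the last feature, the three terms in the loss of the data row for $S$ are therefore $(p(S)-t+\frac12)/P$, $2(p(S)-t)/P$ and $0$. The first exceeds both others by $1/(2P)$ if $p(S)=t$. Otherwise it is at least $1/(2P)$ below the maximum. The last feature changes these gaps by at most $2\xi N\le1/(4P)$. So the objective is differentiable in the last coordinate $\theta$ of $\beta^1$, and
\[
2\lambda\theta+\frac{\xi}{N}\sum_{S:\,p(S)=t}w_S=0 .
\]
Thus $\theta\ne0$ if and only if some subset sums to $t$.
\end{proof}

\section{Algorithm Design}\label{sec:design}

By decreasing $\epsilon$ by a factor of at most two, we assume that $1/\epsilon$ is an integer. By adding a feature that is always zero, we assume that $d\ge2$.

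\subsection{Review of Two Black Boxes}

The first tool minimizes a convex function from values with small relative error. We derive it from the ellipsoid method in Appendix \ref{app:noisy}.

\begin{lemma}\label{lem:noisy}
Let $q\ge1$ be an integer, and let $h:\mathbb R^d\to\mathbb R$ be convex. Suppose that $1\le h(u)\le2^q(1+\norm u^2)$ for all $u$, and that $h(u)\le2$ implies $\norm u\le2^q$. Suppose an oracle, given $u$ and $\nu$, returns $h(u)$ with error at most $\nu h(u)$. Then a deterministic algorithm either finds $u$ with $h(u)\le\frac74$, or correctly reports that $\min h>\frac54$. It uses $\poly(d,q)$ time and oracle calls, always with $\nu\ge1/\poly(d,q)$. Its query points and its output have $\poly(d,q)$ bits.
\end{lemma}

The second tool is simultaneous Diophantine approximation.

\begin{theorem}[\cite{lll}]\label{thm:lll}
Given a rational $\beta\in\mathbb R^d$ and a rational $\xi\in(0,1)$, one can find in polynomial time $p\in\mathbb Z^d$ and an integer $p_0$ with $1\le p_0\le2^{d^2}\xi^{-d}$ and $\norm{p_0\beta-p}_\infty\le\xi$.
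\end{theorem}

\subsection{Overview of Our Approach}

One might hope to choose weights that make gradients easy to compute, and then run an exact method. No such weights exist in general. Take positive points that encode subsets $S$ and have one constant feature. Take two hypotheses whose rows of positive slack are those with $p(S)<t$ and those with $p(S)\le t$. For any positive weights, the two gradients of the loss differ exactly when some subset sums to $t$. So the weights will have to depend on the output.

Instead we measure the distance between two hypotheses by
\[
D(\beta,u)=\frac1N\sum_i|\ell_i(u)-\ell_i(\beta)| .
\]
Let $f(u)=(1-\frac\epsilon2)L(u)+\lambda\norm u^2$. If $\beta$ minimizes $f+\frac\epsilon2D(\beta,\cdot)$, then the subgradients of the absolute values supply weights in $[1-\epsilon,1]$ for which $\beta$ is optimal. We approach such a point in phases. Each phase raises the coefficient of $D$ slightly, and reduces the additive error by a constant factor. After polynomially many phases the error is exponentially small, and rounding removes it.

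For this to work we must estimate $L(u)-L(\beta)$ with error small relative to $D(\beta,u)$, which can be exponentially smaller than $L(\beta)$. Approximating the total increase and the total decrease in loss separately would involve two inequalities. We avoid this by approximating sums of the two functions
\[
\psi_c(v)=|v|+cv,\qquad c\in\{-\tfrac12,\tfrac12\}.
\]
Their average is $|v|$ and their difference is $v$. Both lie between $\frac12|v|$ and $\frac32|v|$, so an error on one side of zero can be charged to points on either side.

\subsection{Nearby Instance Algorithm}

An \emph{affine form} assigns a number to each row of $J$ and is, for each fixed label, an affine function of the features with short coefficients. The slack under a short hypothesis is an example.

\begin{definition}
For a finite multiset $P\subset\mathbb R^2$, let
\[
P[t,s,c]=\sum_{(a,v)\in P:\ a\ge t}\psi_c(v+s).
\]
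A multiset $P'$ is a \emph{$\nu$-sketch} of $P$ if $e^{-\nu}P[t,s,c]\le P'[t,s,c]\le e^{\nu}P[t,s,c]$ for all real $t$ and $s$ and both values of $c$.
\end{definition}

We store multisets with multiplicities in binary, and $|P|$ counts multiplicity. The sumset $P\oplus Q$ is the multiset of all sums of a point of $P$ and a point of $Q$.

\medskip\noindent\textbf{Algorithm to Compress a Multiset:} The input is $P\subset\mathbb Z^2$ and $\eta\le\frac1{10}$.
\begin{enumerate}
\item Let $a^{(1)}>a^{(2)}>\cdots$ be the distinct first coordinates. Let $P_j$ consist of the points with $a\ge a^{(j)}$, and let $\Gamma_j$ be the sum of $|v-v'|$ over unordered pairs of points of $P_j$. Partition the indices greedily into \emph{blocks}. A block starting at $j$ extends to the last $j'$ with
\[
|P_{j'}|\le(1+\eta^2)|P_j|\qquad\text{and}\qquad\Gamma_{j'}\le(1+\eta^2)\Gamma_j .
\]
Raise the first coordinate of every point of this block to $a^{(j)}$.
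\item In a block of $k$ points, sort the second coordinates and let $\mu$ be a median. Cut the sorted list after every $\max(1,\lfloor\eta k\rfloor)$ entries. Also cut it wherever the sign of $v-\mu$ or the value of $\lfloor\log_{1+\eta}|v-\mu|\rfloor$ changes. Call the pieces \emph{buckets}. Replace the values in each bucket by integers that have the same sum and differ from each other by at most one.
\end{enumerate}

\noindent\textbf{Algorithm to Sketch the Join:} The input is two affine forms $a$ and $v$, and $\nu\le1$. The goal is to sketch the multiset $\{(a_i,v_i):1\le i\le N\}$. Clear denominators, and handle each label separately by deleting the table rows with other labels. Root the join tree. Assign each feature to one table containing it, and the constant terms to the root. Each table row now has an integer pair, and $(a_i,v_i)$ is the sum of the pairs of the $m$ table rows that form row $i$. Let $\eta=1/\lceil10\sqrt{m/\nu}\,\rceil$. Process the tables from the leaves up:
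\begin{enumerate}
\item For each row, start with the multiset holding only its own pair. For each child table in turn, take the sumset with the child's multiset for the matching key (empty if there is none), and compress.
\item For each value of the key shared with the parent, take the union of the multisets of the rows with that value, and compress. At the root, take one union over all rows.
\end{enumerate}
Return the union of the results for the different labels, with the scaling undone.

\medskip\noindent\textbf{Algorithm to Compare Two Forms:} The input is two affine forms $a$ and $a'$, and short numbers $\nu,\zeta\in(0,1]$. The goal is to estimate
\[
D_c=\frac1N\sum_i\psi_c\bigl((a_i')_+-(a_i)_+\bigr).
\]
Let $v=a'-a$, and let $V\ge1$ be a short upper bound on all $|v_i|$. Cut $[0,1]$ at $2^{-l}$ and $1-2^{-l}$ for $1\le l\le\lceil\log_2(3V/\zeta)\rceil$. Divide every piece, except the first and last, into $\lceil4/\nu\rceil$ equal parts. Let $0=r_0<\dots<r_M=1$ be the resulting mesh. For each $j<M$, compute a $\frac\nu4$-sketch $S_j$ for the forms $a+r_jv$ and $v$. Return
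\[
\widehat D_c=\frac1N\sum_{j<M}(r_{j+1}-r_j)\,S_j[0,0,c].
\]

\noindent\textbf{Algorithm for a Single Phase:} Let $\Lambda=(2dN2^b/\epsilon)^{d+2}$ and $\delta_k=(3/4)^k$. The number of phases is the least $K$ with
\begin{equation}\label{eq:K}
\sqrt{\delta_K/\lambda}\le2^{-d^2}(4\Lambda)^{-d-1},
\end{equation}
so $K=\poly(\sigma)$. Let $\rho_k=\epsilon k/(2K)$, and let $\beta^{(0)}$ be the origin. Phase $k$, for $0\le k<K$, applies Lemma \ref{lem:noisy} to
\[
h_k(u)=2+\frac{f(u)-f(\beta^{(k)})+\rho_{k+1}D(\beta^{(k)},u)}{\delta_k}.
\]
The oracle for $h_k$ compares the slacks under $\beta^{(k)}$ and $u$, as specified in Lemma \ref{lem:phase}. If a point is found, it becomes $\beta^{(k+1)}$. Otherwise $\beta^{(k+1)}=\beta^{(k)}$.

\medskip\noindent\textbf{Algorithm to Compute the Final Hypothesis:} Apply Theorem \ref{thm:lll} to $\beta^{(K)}$ with $\xi=1/(4\Lambda)$, and return $\widehat\beta=p/p_0$.

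\section{Algorithm Analysis}\label{sec:analysis}

Subsection \ref{sub:sketch} bounds the error of a comparison. Subsection \ref{sub:pert} proves Theorem \ref{thm:main}, and Subsection \ref{sub:stab} proves Corollary \ref{cor:stable}.

\subsection{Sketch Analysis}\label{sub:sketch}

\begin{lemma}\label{lem:compress}
Let $U\ge2$ bound $|P|$ and the absolute values of all coordinates in $P$. Compression returns a $12\eta^2$-sketch of $P$ with $O(\eta^{-3}\log^2U)$ distinct points. It preserves $|P|$ and stays within the bounding box of $P$.
\end{lemma}

\begin{proof}
The last claim holds by construction. From the start of one block to the start of the next, either $|P_j|$ or $\Gamma_j$ comes to exceed $1+\eta^2$ times its previous value. Both are nondecreasing integers in $[0,U^3]$, so there are $O(\eta^{-2}\log U)$ blocks. Each block has $O(\eta^{-1}\log U)$ buckets, and each bucket ends with at most two distinct values. This gives the size bound. Now fix $t$, $s$ and $c$.

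\emph{The first step.} If $t>a^{(1)}$, nothing changes. Otherwise let $j,\ldots,j'$ be the last block with $a^{(j)}\ge t$. Before the step, the points with $a\ge t$ include $P_j$ and are included in $P_{j'}$. Afterwards they are exactly the points of $P_{j'}$. Let $Q$ and $E$ be the multisets of second coordinates of $P_j$ and $P_{j'}\setminus P_j$. Put $W=\sum_{v\in Q}|v+s|$. The triangle inequality gives $\Gamma_j\le|Q|W$, and also
\[
\sum_{v'\in E}|v'+s|\le\frac1{|Q|}\sum_{v'\in E}\sum_{v\in Q}\bigl(|v'-v|+|v+s|\bigr)
\le\frac{\Gamma_{j'}-\Gamma_j}{|Q|}+\frac{|E|}{|Q|}W\le2\eta^2W .
\]
So $P[t,s,c]$ rises by at most $3\eta^2W$. Since it was at least $W/2$, it is multiplied by a factor in $[1,1+6\eta^2]$.

\emph{The second step.} The condition $a\ge t$ now selects whole blocks, so consider one block, with $k$ points and median $\mu$. The function $v\mapsto\psi_c(v+s)$ is affine on the range of a bucket, unless $-s$ is strictly inside that range. So at most one bucket changes its contribution. That bucket has at least two entries, and hence at most $\eta k$. It lies on one side of $\mu$ and its range contains $-s$, so its width is at most $\eta|s+\mu|$. The change is therefore at most $\frac32\eta^2k|s+\mu|$. At least $k/2$ values in the block satisfy $|v+s|\ge|s+\mu|$, so the block contributed at least $\frac14k|s+\mu|$. Thus the factor lies in $[1-6\eta^2,1+6\eta^2]$.

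For $\eta\le\frac1{10}$, the product of the two factors lies in $[e^{-12\eta^2},e^{12\eta^2}]$.
\end{proof}

\begin{lemma}\label{lem:join}
For short $\nu$, sketching the join returns a $\nu$-sketch in time $n\,\nu^{-3}\,\poly(\sigma)$.
\end{lemma}

\begin{proof}
A union of $\gamma$-sketches is a $\gamma$-sketch of the union. For sumsets we have
\[
(P\oplus Q)[t,s,c]=\sum_{(a,v)\in Q}P[t-a,s+v,c].
\]
Replacing first $P$ and then $Q$, we see that the sumset of a $\gamma$-sketch and a $\gamma'$-sketch is a $(\gamma+\gamma')$-sketch of the sumset. By Lemma \ref{lem:compress} and induction, a subtree with $m'$ tables yields $12\eta^2(2m'-1)$-sketches, with one term for each table and one for each edge. At the root this is at most $24m\eta^2\le\nu$.

Throughout we may take $\log U=\poly(\sigma)$. So a compressed multiset has $\nu^{-3/2}\poly(\sigma)$ distinct points, and each of the at most $nm$ sumsets has $\nu^{-3}\poly(\sigma)$. Compression takes $\poly(\sigma)$ time per distinct point of its input and per bucket. In particular, the values $\Gamma_j$ are found by inserting the points into a search tree that stores counts and sums of second coordinates.
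\end{proof}

\begin{lemma}\label{lem:compare}
A comparison takes time $n\,\nu^{-4}\,\poly(\sigma)$, and $|\widehat D_c-D_c|\le\nu D_c+\zeta$.
\end{lemma}

\begin{proof}
The mesh has $\nu^{-1}\poly(\sigma)$ points, which gives the running time. Let $I_i(r)$ be the indicator of $a_i+rv_i\ge0$, and put
\[
\tau_i=\int_0^1I_i(r)\,dr,\qquad \widehat\tau_i=\sum_{j<M}(r_{j+1}-r_j)I_i(r_j).
\]
Then $(a_i')_+-(a_i)_+=\tau_iv_i$, so $D_c=\frac1N\sum_i\tau_i\psi_c(v_i)$.

As $I_i$ is monotone, it is nonconstant on at most one interval $[r_j,r_{j+1})$. If there is none, then $\widehat\tau_i=\tau_i$. Otherwise $|\widehat\tau_i-\tau_i|\le r_{j+1}-r_j$, and $I_i$ equals one on all of $[0,r_j]$ or on all of $[r_{j+1},1]$. So $\tau_i\ge\min(r_j,1-r_{j+1})$. The first and last intervals have length at most $\zeta/(3V)$, and every other interval has length at most $\frac\nu4\min(r_j,1-r_{j+1})$. Hence
\begin{equation}\label{eq:quad}
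|\widehat\tau_i-\tau_i|\le\frac\nu4\,\tau_i+\frac{\zeta}{3V}.
\end{equation}
It follows that $\frac1N\sum_i\widehat\tau_i\psi_c(v_i)$ is within $\frac\nu4D_c+\frac\zeta2$ of $D_c$. By Lemma \ref{lem:join}, $\widehat D_c$ equals this quantity up to a factor $e^{\pm\nu/4}$. Since $e^{\nu/4}\le1+0.3\nu$, the total error is at most $0.7(\nu D_c+\zeta)$.
\end{proof}

\subsection{Perturbation Analysis}\label{sub:pert}

\begin{lemma}\label{lem:phase}
Each phase takes time $n\,\epsilon^{-4}\,\poly(\sigma)$. For $0\le k\le K$, the point $\beta^{(k)}$ is short, $f(\beta^{(k)})\le1$, and
\begin{equation}\label{eq:inv}
f(\beta^{(k)})\le f(u)+\rho_kD(\beta^{(k)},u)+\delta_k\qquad\text{for all }u\in\mathbb R^d .
\end{equation}
\end{lemma}

\begin{proof}
The claim holds for $k=0$, because $f(0)\le1=\delta_0$ and $f\ge0$. Assume it for $k<K$, and write $\beta=\beta^{(k)}$ and $\rho=\rho_{k+1}$. We check the conditions of Lemma \ref{lem:noisy}.

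\emph{Convexity.} Since $\rho\le\frac\epsilon2\le1-\frac\epsilon2$, the map $z\mapsto(1-\frac\epsilon2)z+\rho|z-\ell_i(\beta)|$ is convex and nondecreasing. Its composition with $\ell_i$ is therefore convex, and so is $h_k$.

\emph{Bounds.} By (\ref{eq:inv}),
\begin{equation}\label{eq:lower}
h_k(u)\ge1+\frac{\epsilon}{2K}\cdot\frac{D(\beta,u)}{\delta_k}.
\end{equation}
Since $\rho D(\beta,u)\le\rho(L(\beta)+L(u))\le f(\beta)+f(u)$, we also have $h_k(u)\le2+2f(u)/\delta_k$. Here $f(u)\le1+\sqrt d\norm u+\lambda\norm u^2$. If $h_k(u)\le2$, then $f(u)\le f(\beta)\le1$, and so $\norm u^2\le1/\lambda$. Thus a single value $q=O(K+b+d)$ works for all phases. In particular, bit lengths do not grow from phase to phase.

\emph{The oracle.} Given $u$ and $\nu$, compare the slacks under $\beta$ and $u$, with parameters $\nu'=\nu\epsilon/(4K)$ and $\zeta=\nu\delta_k/2$. We have
\[
D(\beta,u)=\tfrac12(D_{1/2}+D_{-1/2}),\qquad L(u)-L(\beta)=D_{1/2}-D_{-1/2}.
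\]
So $\delta_kh_k(u)$ is an exactly known number plus a combination of $D_{1/2}$ and $D_{-1/2}$ with coefficients in $[-1,1]$. By Lemma \ref{lem:compare} and (\ref{eq:lower}), the error in $h_k(u)$ is at most
\[
\frac{2\nu'D(\beta,u)+2\zeta}{\delta_k}\le\nu h_k(u).
\]
As $\nu'\ge\epsilon/\poly(\sigma)$, the running time follows.

Let $\beta'=\beta^{(k+1)}$. Either $h_k(\beta')\le\frac74$ and $\min h_k\ge1$, or $h_k(\beta')=2$ and $\min h_k>\frac54$. In both cases $h_k(\beta')\le2$, which gives $f(\beta')\le1$. In both cases we also have $h_k(\beta')\le\min h_k+\frac34$. So for every $u$,
\[
f(\beta')\le f(u)+\rho\bigl(D(\beta,u)-D(\beta,\beta')\bigr)+\tfrac34\delta_k\le f(u)+\rho D(\beta',u)+\delta_{k+1},
\]
by the triangle inequality for $D$.
\end{proof}

It remains to remove the error $\delta_K$. An exact optimum may give slack exactly zero to exponentially many rows, and we cannot list them. We show that the rounding step meets all of these equations without knowing them.

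\begin{definition}
A hypothesis $u$ is \emph{balanced} if $2\lambda u=\frac1N\sum_i\alpha_iy_ix_i$ for some numbers $\alpha_i$ with
\[
\alpha_i\in[1-\epsilon,1]\ \text{ if }a_i(u)>0,\qquad
\alpha_i\in[0,1]\ \text{ if }a_i(u)=0,\qquad
\alpha_i=0\ \text{ if }a_i(u)<0 .
\]
\end{definition}

\begin{lemma}\label{lem:near}
There is a balanced hypothesis $\beta^\circ$ with $\norm{\beta^\circ-\beta^{(K)}}\le\sqrt{\delta_K/\lambda}$.
\end{lemma}

\begin{proof}
Let $G(u)=f(u)+\frac\epsilon2D(\beta^{(K)},u)$. Then $G(u)=\lambda\norm u^2+\frac1N\sum_ig_i(a_i(u))$, where
\[
g_i(a)=(1-\tfrac\epsilon2)a_++\tfrac\epsilon2\bigl|a_+-\ell_i(\beta^{(K)})\bigr| .
\]
The function $g_i$ is convex. It has slope $0$ for $a<0$, slope $1-\epsilon$ for $0<a<\ell_i(\beta^{(K)})$, and slope $1$ beyond. Let $\beta^\circ$ minimize $G$. The condition $0\in\partial G(\beta^\circ)$ shows that $\beta^\circ$ is balanced. By strong convexity and (\ref{eq:inv}),
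\[
\lambda\norm{\beta^{(K)}-\beta^\circ}^2\le G(\beta^{(K)})-G(\beta^\circ)\le\delta_K.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
The final hypothesis $\widehat\beta$ is balanced.
\end{lemma}

\begin{proof}
Let $I^+$, $I^0$ and $I^-$ be the sets of rows with positive, zero and negative slack under $\beta^\circ$. Let $Z$ be the polytope of all sums $\frac1N\sum_i\alpha_iy_ix_i$ with $\alpha_i\in[1-\epsilon,1]$ on $I^+$, $\alpha_i\in[0,1]$ on $I^0$, and $\alpha_i=0$ on $I^-$. Define
\[
\mathcal P=\bigl\{u:\ 2\lambda u\in Z,\quad a_i(u)\ge0\text{ on }I^+\cup I^0,\quad a_i(u)\le0\text{ on }I^-\cup I^0\bigr\}.
\]
Then $\beta^\circ\in\mathcal P$. Every point of $\mathcal P$ is balanced, since a slack can only keep its sign or become zero, and zero slack allows any $\alpha_i\in[0,1]$.

We claim that $\mathcal P$ is defined by inequalities $g\cdot u\le g_0$ with integer coefficients and $\norm g_1\le\Lambda$. For the slack constraints, multiply by $2^b$. For the others, let $R=N2^b/\epsilon$. The vertices of $RZ$ are integer points in $[-R,R]^d$. So by Cramer's rule, $RZ$ is defined by integer inequalities whose normals have entries of absolute value at most $d!(2R)^d$. Substituting $2\lambda Ru$ and clearing the denominator of $\lambda$ gives $\norm g_1\le d\cdot d!\,(2R)^{d+1}2^b\le\Lambda$.

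Fix one such inequality. By Theorem \ref{thm:lll}, Lemma \ref{lem:near} and (\ref{eq:K}), both $\norm{p-p_0\beta^{(K)}}_\infty$ and $p_0\norm{\beta^{(K)}-\beta^\circ}$ are at most $1/(4\Lambda)$. Hence
\[
g\cdot p-p_0g_0\le g\cdot(p-p_0\beta^{(K)})+p_0\,g\cdot(\beta^{(K)}-\beta^\circ)\le\tfrac12 .
\]
The left side is an integer, so it is at most zero. Thus $\widehat\beta=p/p_0$ lies in $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The running time follows from Lemma \ref{lem:phase} and Theorem \ref{thm:lll}. Let the numbers $\alpha_i$ show that $\widehat\beta$ is balanced. Set $w_i=\alpha_i$ if $a_i(\widehat\beta)>0$, and $w_i=1$ otherwise. For every row, $-\alpha_iy_ix_i$ is a subgradient of $w_i\ell_i$ at $\widehat\beta$. So $0\in\partial F_w(\widehat\beta)$, which proves the first claim.

Now let $x_i'=w_ix_i$. Rows with $a_i(\widehat\beta)\le0$ do not move. Any other row has new slack $(1-w_i)+w_ia_i(\widehat\beta)>0$, so the gradient of its new loss is $-y_ix_i'=-\alpha_iy_ix_i$. Hence zero is also a subgradient of $F(\cdot,X')$ at $\widehat\beta$.
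\end{proof}

\subsection{Stability Analysis}\label{sub:stab}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
As $\widehat\beta$ is the optimum of an $\epsilon$-perturbation, it has every $\epsilon$-stable property. For any $u$,
\[
F(\widehat\beta,X)-F(u,X)=F_w(\widehat\beta)-F_w(u)+\frac1N\sum_i(1-w_i)\bigl(\ell_i(\widehat\beta)-\ell_i(u)\bigr).
\]
Here $F_w(\widehat\beta)\le F_w(u)$ and $0\le1-w_i\le\epsilon$, which gives the stated inequality. Its right side is at most $\epsilon F(\widehat\beta,X)$. Taking $u=\beta^*$ gives the last claim.
\end{proof}

\appendix

\section{Analysis of the Ellipsoid Method with Approximate Values}\label{app:noisy}

Let $d\ge2$, and let $\mathcal K\subseteq\mathbb R^d$ be closed and convex. A \emph{shallow separation oracle} receives an ellipsoid $E=\{u:(u-a)^\top Q^{-1}(u-a)\le1\}$. It either accepts $E$, or returns a rational $c\ne0$ with
\[
c\cdot(u-a)\le\frac{\sqrt{c^\top Qc}}{d+1}\qquad\text{for all }u\in\mathcal K\cap E .
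\]

\begin{theorem}[{\cite[Theorem 3.3.9]{gls}}]\label{thm:gls}
Given such an oracle, a rational $R$ with $\norm u\le R$ on $\mathcal K$, and a rational $V>0$, one can find in oracle-polynomial time either an accepted ellipsoid, or an ellipsoid of volume at most $V$ that contains $\mathcal K$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:noisy}]
Let $\mathcal K=\{u:h(u)\le\frac{11}8\}$, $R=2^q$ and $r=2^{-3q-6}$. If $h(u^*)\le\frac54$, then $h\le2^{3q+3}$ within distance one of $u^*$. By convexity, $\mathcal K$ then contains the ball of radius $r$ around $u^*$, whose volume exceeds $V=(r/d)^d$. So the second outcome of Theorem \ref{thm:gls} proves $\min h>\frac54$. It remains to build an oracle that accepts only ellipsoids whose center satisfies $h(a)\le\frac74$.

Estimate $h(a)$ with $\nu=\frac1{100}$, and accept if the estimate is at most $\frac32$. Otherwise $h(a)\ge\frac{23}{16}$. Compute a rational matrix $B$ with $Q\preceq BB^\top\preceq4Q$, by rounding up the square roots of the diagonal in an $LDL^\top$ factorization of $Q$. Define the convex function
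\[
\phi(z)=\max\bigl(h(a+Bz)-\tfrac{11}8,\ \tfrac1{32}\bigr).
\]
Then $\phi(0)\ge\frac1{16}$. From the growth bound on $h$, compute a positive integer $M=\poly(d,q)$ with $\phi\le e^M/16$ on the unit ball. Put
\[
A=4(d+1)^2M,\qquad s=\frac1{16dA^2},\qquad \Psi(z)=\ln\phi(z)-A\norm z^2 .
\]
Since $h(a+Bz)\le45\phi(z)$, one call with $\nu=s^2/200$ gives $\Psi(z)$ to within $s^2$.

Start at $z=0$. As long as some neighbor $z\pm se_j$ has an estimate of $\Psi$ more than $3s^2$ above that of $z$, move to it. Each move raises $\Psi$ by at least $s^2$, so $\Psi(z)\ge\Psi(0)$ throughout. For a point of the unit ball, this inequality implies
\begin{equation}\label{eq:z}
\phi(z)\ge\frac1{16}\qquad\text{and}\qquad\norm z\le\sqrt{M/A}=\frac1{2(d+1)} .
\end{equation}
By induction, all points examined lie in the unit ball and (\ref{eq:z}) holds at every point visited. The walk stops within $M/s^2$ moves.

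At the last point $z$, every neighbor has $\Psi$ at most $\Psi(z)+5s^2$. That is, $\phi(z\pm se_j)\le e^{\theta_\pm}\phi(z)$, where $\theta_\pm=\pm2Asz_j+(A+5)s^2$. Note that $|\theta_\pm|\le As\le1$. For any subgradient $g$ of $\phi$ at $z$,
\[
\pm\frac{sg_j}{\phi(z)}\le e^{\theta_\pm}-1\le\theta_\pm+\theta_\pm^2\le\pm2Asz_j+2A^2s^2 .
\]
Hence $\norm{g/\phi(z)-2Az}\le2A^2s\sqrt d\le\frac18$.

Let $u\in\mathcal K\cap E$, and write $u=a+Bx$. Then $\norm x\le1$ and $\phi(x)=\frac1{32}\le\frac12\phi(z)$. So $g\cdot(x-z)\le-\frac12\phi(z)$, and therefore
\[
2Az\cdot(x-z)\le-\tfrac12+\tfrac18\norm{x-z}<0 .
\]
If $z=0$, this shows that $\mathcal K\cap E$ is empty, and any $c\ne0$ may be returned. Otherwise return $c=(B^{-1})^\top z$. By (\ref{eq:z}) and $\norm z^2=c^\top BB^\top c\le4c^\top Qc$,
\[
c\cdot(u-a)=z\cdot x<\norm z^2\le\frac{\norm z}{2(d+1)}\le\frac{\sqrt{c^\top Qc}}{d+1}.\qedhere
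\]
\end{proof}

\section{Other Loss Functions}\label{app:other}

Let $\varphi:\mathbb R\to[0,\infty)$ be convex and nondecreasing, with $\varphi(1)\le1$. Suppose that its right derivative $\varphi'$ is at most one and can be computed to any number of binary places in polynomial time. Replace the hinge loss by $\ell_i(\beta)=\varphi(a_i(\beta))$. Logistic regression is the case $\varphi(a)=\ln(1+e^{a-1})$. For these losses we compute the optimum of a reweighted instance to any desired number of bits.

\begin{theorem}
For every $\kappa\ge1$, in time $n\,\epsilon^{-4}\,\poly(\sigma+\kappa)$ one can compute a point within distance $2^{-\kappa}$ of the exact minimizer of $F_w$, for some $w\in[1-\epsilon,1]^N$.
\end{theorem}

\begin{proof}
Since $\varphi\ge0$, its derivative tends to zero at $-\infty$. So $\varphi'(a)=\int\mathbf 1[a\ge t]\,d\varphi'(t)$ is a mixture of thresholds, of total mass at most one. In the comparison algorithm, replace $S_j[0,0,c]$ by
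\[
\sum_{(a,v)\in S_j}\varphi'(a)\psi_c(v)=\int S_j[t,0,c]\,d\varphi'(t).
\]
In its analysis, replace $I_i(r)$ by $\varphi'(a_i+rv_i)$. The sketch guarantee and (\ref{eq:quad}) hold for each threshold, and hence for the mixture. Each $S_j$ has $N$ points, all with $|v|\le V$. So computing $\varphi'$ to within $\zeta/(10V)$ adds error at most $0.15\zeta$. Thus Lemma \ref{lem:compare} holds with $\varphi(a)$ in place of $a_+$.

Lemma \ref{lem:phase} then holds unchanged. Choose $K\ge1$ with $\delta_K\le\lambda4^{-\kappa}$ and return $\beta^{(K)}$. As in Lemma \ref{lem:near}, this point is within $2^{-\kappa}$ of the minimizer $\beta^\circ$ of $G$. The term of row $i$ in $G$ is a convex function of $\ell_i$ with slopes in $[1-\epsilon,1]$. By the chain rule, each of its subgradients is a subgradient of $\ell_i$ times some $w_i\in[1-\epsilon,1]$. So $0\in\partial G(\beta^\circ)$ gives $0\in\partial F_w(\beta^\circ)$.
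\end{proof}

The last lemma completes the proof of Theorem \ref{thm:hard}.

\begin{lemma}
The three-class objective $F$ can be minimized to within a factor $1+\epsilon$ in time $n\,\epsilon^{-4}\,\poly(\sigma)$.
\end{lemma}

\begin{proof}
There are affine forms $a$ and $a'$ such that the loss of a row is
\[
\max(a_+,a'_+)=\tfrac12\bigl(a_++a'_++|a'_+-a_+|\bigr).
\]
Lemma \ref{lem:compare} estimates the average of each of the three terms; for the first two, compare with the zero form. If $\norm{\beta^c}_1\le\frac14$ for all $c$, then every loss is at least $\frac12$. Otherwise the regularizer is at least $\lambda/(16d)$. So $F\ge F_0=\min(\frac12,\lambda/(16d))$, and the additive error $\zeta$ can be absorbed into a relative error.

For a guess $\tau\in[F_0,1]$, let $h=\max\bigl(1,\,1+(F-\tau)/(\epsilon\tau)\bigr)$. Since $F/\tau\le h$, relative error $\nu\epsilon$ in $F$ gives relative error $\nu$ in $h$. Lemma \ref{lem:noisy} applies with $q=\poly(\sigma)$. It either finds a point with $F\le(1+\epsilon)\tau$, or shows that $\min F>\tau$. As $F(0)=1$, binary search on $\tau$ gives a $(1+\epsilon)^2$-approximation. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof.
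\end{proof}

\end{document}
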